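\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Exact Limits of the Log-Sobolev Constant and the Spectral Gap for
Stochastic Process Algebra Models with a Stable Fluid Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ding and Hillston linked the convergence of the fluid approximation of a PEPA
model to the spectral gap and the Log-Sobolev constant of its density dependent
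Markov chains. Both constants remained unknown, because these chains are in
general not reversible and have no explicit steady-state distribution. This paper
determines the limits of both as the population grows. We consider closed models
with finite rates and irreducible chains, whose fluid equations have a positive,
linearly stable, globally attracting equilibrium near which the rates are twice
continuously differentiable. The Log-Sobolev constant converges to a positive
Polyak--{\L}ojasiewicz-type constant of the Freidlin--Wentzell quasipotential.
The spectral gap of the symmetrised generator converges to a number obtained from
one Lyapunov matrix equation. The results also cover non-reversible mean-field
systems with finitely many local states. For PEPA models with irreducible chains,
and with no equilibrium that has an empty local derivative or a tied
synchronisation, a dichotomy follows: the Log-Sobolev constant has a positive
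limit if the fluid equations are globally asymptotically stable, and tends to
zero otherwise. The inequality conjectured by Ding and Hillston is shown to be
false.
\end{abstract}

\end{frontmatter}

\tableofcontents

\section{Introduction}

A model in the stochastic process algebra PEPA~\cite{H96} defines a continuous
time Markov chain (CTMC), which is too large to solve when the components are
numerous. The fluid approximation~\cite{H05} replaces it by a few ordinary
differential equations (ODEs). Kurtz's theorem justifies the replacement over
bounded time intervals. Performance measures, however, are mostly taken in the
steady state, so one also needs to know how the chain and the ODEs approach
equilibrium.

Ding and Hillston~\cite{DH} proposed to study this question through the spectral
gap $\sigma_n$ and the Log-Sobolev constant $\alpha_n$ of the chain whose
populations are multiplied by $n$. They showed that the ODEs converge if the mean
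populations relax exponentially fast, uniformly in $n$, and called this the
``particular condition''. They derived it from an inequality involving
$\sigma_n$, which they conjectured to hold always. They could not check the
inequality, since the available estimates of such constants start from a known
steady-state distribution.

Exact limits of Log-Sobolev constants have since been found for reversible
diffusions with an explicit Gibbs measure, notably by Chewi and
Stromme~\cite{CS}. This paper finds them with neither reversibility nor a formula
for the steady state. Let activity $a$ change the state by $l_a$ at fluid rate
$f_a(x)$, and let $V(x)$ be the quasipotential, that is, the least large
deviation cost of travelling from the equilibrium $x^*$ to $x$. Suppose that the
chains are irreducible, that $x^*$ is positive, linearly stable and globally
attracting, and that the rates are $C^2$ near $x^*$. Our main result,
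Theorem~\ref{thm:main}, is
\begin{equation}\label{eq:intro}
 \lim_{n\to\infty}\alpha_n
 =\inf_{x\neq x^*}
 \frac{\frac12\sum_a f_a(x)\big(e^{\,l_a\cdot\nabla V(x)/2}-1\big)^2}{V(x)}>0,
\end{equation}
where $x$ runs over the positive fluid states at which $V$ is differentiable.
Under the same assumptions, Theorem~\ref{thm:gap} gives $\lim\sigma_n$ by linear
algebra in the dimension of the ODEs. Away from $x^*$, both $V$ and the rates may
have corners, and the rates vanish when local derivatives are exhausted.

Section~2 describes the models and disproves the conjecture of~\cite{DH}.
Sections~3 and~4 use the time-reversed chain to analyse the steady-state
distribution, first on the fluid scale and then near the equilibrium. Section~5
obtains the two limits. Section~6 returns to the particular condition and treats
the user--provider model of~\cite{DH}. Related work is discussed in Section~7,
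and Section~8 concludes. The appendix states the published inequalities that we
use.

\section{PEPA models and their Markov chains}

This section fixes the class of models and defines the two constants.

\subsection{Numerical representation}

We use the numerical representation of~\cite{DH}, without passive rates. There
are finite sets $\cD$ of local derivatives and $\cA$ of labelled activities.
Activity $a$ removes one component from each derivative in a nonempty set
$\pre(a)$ and adds one to each derivative in a set $\mathrm{post}(a)$ of the same
size. Its net effect is $l_a\ne0$. The vectors $l_a$ generate a lattice $\Lambda$
of rank $k$ and span a space $\cT$. All gradients and matrices below are taken
in $\cT$. Given $x_0\in\mathbb N^{\cD}$, the fluid states form the compact
polytope $E=(x_0+\cT)\cap\R_+^{\cD}$. Its points with all entries positive form
the set $E^\circ$. The rate functions are
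\begin{equation}\label{eq:rates}
 f_a(x)=\kappa_a(x)\min_{P\in\pre(a)}r_{a,P}\,x_P ,
\end{equation}
where $0<r_{a,P}<\infty$ and $\kappa_a$ is positive and Lipschitz on $E$. For a
\emph{PEPA model}, $\kappa_a$ is a constant branching probability. If each
$\pre(a)$ is a singleton and $\kappa_a$ varies, we obtain the occupation numbers
of a mean-field particle system.

The fluid approximation is
\begin{equation}\label{eq:ode}
 \dot x=F(x)=\sum_a f_a(x)\,l_a ,\qquad x\in E.
\end{equation}
The $n$th density dependent CTMC $X_n(t)$ jumps from $X$ to $X+l_a$ at rate
$q_a(X)=nf_a(X/n)$. Its state space $S_n$ consists of the states reachable from
$nx_0$. We shall use three assumptions.
\begin{enumerate}
\item[(A1)] For all large $n$ the chain is irreducible on $S_n$.
\item[(A2)] Every equilibrium of (\ref{eq:ode}) lies in $E^\circ$.
\item[(A3)] An equilibrium $x^*\in E^\circ$ attracts every solution of
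(\ref{eq:ode}). The $f_a$ are $C^2$ near $x^*$, and all eigenvalues of the
Jacobian $J$ of $F$ at $x^*$ have negative real parts.
\end{enumerate}
Irreducibility is also assumed in~\cite{DH}. Clearly (A3) implies (A2). By
compactness and local stability, the attraction in (A3) is uniform on $E$.

\subsection{The two constants}

Throughout, $n$ is large and $c,C$ are positive constants independent of $n$. A
function on $E$ is applied to a state $X$ by evaluating it at $X/n$. We write $Q$
for the generator, $\pi$ for the steady-state distribution, $q=\sum_aq_a$ and
$u^a(X)=u(X+l_a)$. The Dirichlet form is
\begin{equation}\label{eq:dir}
 \cE(u)=-\pi(uQu)=\tfrac12\sum_a\pi\big(q_a(u^a-u)^2\big)
 =\pi(qu^2)-\sum_a\pi(q_auu^a).
\end{equation}

\begin{definition}
With $\Ent(g)=\pi(g\log g)-\pi(g)\log\pi(g)$, the spectral gap and the
Log-Sobolev constant are
\[
 \sigma_n=\inf_{\Var(u)\ne0}\frac{\cE(u)}{\Var(u)},\qquad
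 \alpha_n=\inf_{\Ent(u^2)\ne0}\frac{\cE(u)}{\Ent(u^2)} .
\]
\end{definition}

As in~\cite{DH}, $\sigma_n$ is the least nonzero eigenvalue of $-(Q+Q^*)/2$,
where $Q^*$ is the adjoint in $L^2(\pi)$. Our $\alpha_n$ is the constant
of~\cite{DH} multiplied by the uniformisation rate.

Extend $\pi$ by zero outside $S_n$. For $X\in S_n$ and $z\in\Lambda$ put
\[
 V_n(X)=-\tfrac1n\log\pi(X),\qquad \rho_z(X)=\pi(X-z)/\pi(X).
\]
The operator $Q^*$ generates the \emph{reversed chain}, which jumps from $X$ to
$X-l_a\in S_n$ at rate $q_a^*(X)=q_a(X-l_a)\rho_{l_a}(X)$. We have
$\pi(q_au^a)=\pi(q_a^*u)$, and the global balance equations read
\begin{equation}\label{eq:bal}
 \sum_aq_a^*=q\le Cn .
\end{equation}

Conjecture~1 of~\cite{DH} asserts that
$\min_X\pi(X)\ge\exp(-O(\sqrt{\sigma_n}))$ for every PEPA model. It fails as soon
as the model can move.

\begin{proposition}\label{prop:false}
Suppose that (A1) holds and that some activity is enabled at $x_0$. Then
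$\min_X\pi(X)\le1/(n+1)$ and $\sigma_n\le L$, where $L$ is the Lipschitz constant
of $F$. Hence the conjectured inequality is false for every such model.
\end{proposition}

\begin{proof}
The enabled activity can fire $n$ times from $nx_0$, so $|S_n|\ge n+1$. Let
$x,x'$ be independent copies of $X/n$ under $\pi$. Since $Qx=F(x)$ has mean zero,
\[
 \sigma_n\sum_P\Var(x_P)\le\sum_P\cE(x_P)
 =-\tfrac12\mathbb E\big[(x-x')\cdot(F(x)-F(x'))\big]
 \le L\sum_P\Var(x_P).\qedhere
\]
\end{proof}

\subsection{Elementary properties of the rates}

By Brouwer's theorem, a nonempty compact convex forward invariant set contains an
equilibrium. We fix an equilibrium $\bar x\in E$.

\begin{lemma}\label{lem:basic}
Assume (A2).
\begin{enumerate}
\item[(i)] If $x\in E\setminus E^\circ$, there are $a$ and $P$ with $x_P=0$,
$f_a(x)>0$ and $l_a[P]=1$. In particular $F_P(x)>0$.
\item[(ii)] There is a relation $\sum_aN_al_a=0$ with positive integer
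coefficients. Every $z\in\cT$ equals $\sum_aN_al_a$ with $0\le N_a\le C|z|$, and
the $N_a$ can be taken to be integers if $z\in\Lambda$.
\item[(iii)] If $f_a(x)\ge\delta>0$ and $0\le s\le1/C_\delta$, then $x+sl_a\in E$
and $f_b(x+sl_a)\ge(1-C_\delta s)f_b(x)$ for all $b$.
\item[(iv)] For $x\in E$ and $0\le s\le1$,
$f_b(x+s(\bar x-x))\ge(1-Cs)f_b(x)+cs$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (i) fails, the face of $E$ on which the zero entries of $x$ vanish is
invariant. It then contains an equilibrium, contrary to (A2). The relation
$\sum_af_a(\bar x)l_a=0$ has positive coefficients and the $l_a$ are integral, so
there is also a positive integer relation. Adding a multiple of it makes any
representation of $z$ nonnegative, which proves (ii). In (iii) the entries of $x$
on $\pre(a)$ are at least $c\delta$, so $x+sl_a\ge(1-C_\delta s)x$ entrywise. Now
(iii) and (iv) follow because the minimum in (\ref{eq:rates}) is increasing,
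homogeneous and concave, and $\log\kappa_b$ is Lipschitz.
\end{proof}

\section{The steady-state distribution (I): the fluid scale}

In this section we identify the limit of $V_n$ and study the paths by which rare
states are reached. Boundary states must be included, because the infimum
defining $\alpha_n$ ranges over all functions on $S_n$.

\subsection{A continuity estimate}

\begin{lemma}\label{lem:cont}
Assume (A1) and (A2), and let $K=2|\cA|$. Then $S_n$ contains every point of
$nx_0+\Lambda$ whose entries are at least $K$. For $X,Y\in S_n$ and
$s=(1+|X-Y|)/n$,
\[
 |V_n(X)-V_n(Y)|\le Cs\log(2+1/s).
\]
If $X/n$ and $Y/n$ lie in a fixed compact subset of $E^\circ$, the bound improves
to $C|X-Y|/n$.
\end{lemma}

\begin{proof}
Call a point of $nx_0+\Lambda$ \emph{full} if its entries are at least $K$. For
full $X,Y$, write $Y-X=\sum_aN_al_a$ as in Lemma~\ref{lem:basic}(ii), and fire
$a$ at the times $(i-\frac12)/N_a$, $1\le i\le N_a$. At time $t\in[0,1]$ each
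entry is within $|\cA|$ of that of $(1-t)X+tY$, so all firings are enabled. We
call this the \emph{straight route} from $X$ to $Y$. By
Lemma~\ref{lem:basic}(i), at most $|\cD|$ short moves along enabled directions
lead from $x_0$ into $E^\circ$. So $S_n$ contains one full point, and hence all
of them.

If $a$ is enabled at $X$, the balance equation at $X+l_a$ gives
\begin{equation}\label{eq:step}
 \pi(X+l_a)\ge c\,\pi(X)\max(1,\min_PX_P)/n .
\end{equation}
Applied to straight routes, this proves the last assertion.

The vectors in $\mathbb N^{\cD}$ that can reach, in at most $j$ firings, a vector
with entries at least $K$ form an upward closed set. These sets increase with
$j$, so they stabilise by Dickson's lemma. The same holds with the firings
reversed. By (A1) there are therefore firing sequences of bounded length from $X$
to a full $X'$ and from a full $Y'$ to $Y$. They lower $\log\pi$ by at most
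$C\log n$. Moving $X'$ towards $n\bar x$, choose a full $X''$ within $Csn$ of
$X'$ whose entries are at least $csn$. Follow the straight routes
$X'\to X''\to Y'$. On either route, the $i$th firing of $a$, counted from the end
opposite to $X''$, occurs when all entries are at least $csn\,i/N_a$. By
(\ref{eq:step}), the route lowers $\log\pi$ by at most
\[
 \sum_a\sum_{i\le N_a}\log\frac{CN_a}{si}\le Csn\log(2+1/s).
\]
Since $s\ge1/n$, this bound also absorbs $C\log n$. Finally exchange $X$ and $Y$.
\end{proof}

As $|S_n|$ grows polynomially, $\min V_n\to0$. Hence $0\le V_n\le C$. By the
Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which
$\max_{S_n}|V_n-U|\to0$. Here $U$ is continuous on $E$, locally Lipschitz on
$E^\circ$, and has minimum zero.

Let $\eta$ be a smooth probability density with compact support in $E^\circ$, and
let $\langle\cdot\rangle_\eta$ denote the average over $S_n$ with weights
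proportional to $\eta(X/n)$. Since $\log\rho_z(X)=n(V_n(X)-V_n(X-z))$, summation
by parts gives, along that subsequence,
\begin{equation}\label{eq:avg}
 \langle\log\rho_z\rangle_\eta\longrightarrow\int\eta\;z\cdot\nabla U .
\end{equation}

\subsection{Convergence to the quasipotential}

From here to the end of Section~5 we assume (A1) and (A3). Put
\[
 \ell(v,f)=v\log(v/f)-v+f,\qquad H(x,p)=\sum_af_a(x)(e^{l_a\cdot p}-1),
\]
with $\ell(0,f)=f$, and $\ell(v,0)=\infty$ for $v>0$. For $v\in\R_+^{\cA}$,
\begin{equation}\label{eq:young}
 p\cdot\sum_av_al_a\le\sum_a\ell(v_a,f_a(x))+H(x,p),
\end{equation}
with equality when $v_a=f_a(x)e^{l_a\cdot p}$.

\begin{definition}
A \emph{path} consists of a bounded measurable flux $v(t)\in\R_+^{\cA}$ and a
Lipschitz curve $x(t)\in E$ with $\dot x=\sum_av_al_a$. Its \emph{cost} is
$\int\sum_a\ell(v_a,f_a(x))\,dt$. The \emph{quasipotential} $V(x)$ is the infimum
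of the costs of paths of finite duration from $x^*$ to $x$. A path is
\emph{optimal} for a function $U$ if, on every compact subinterval, its cost
equals the increase of $U$.
\end{definition}

\begin{lemma}\label{lem:rev}
Let $V_n\to U$ along a subsequence.
\begin{enumerate}
\item[(i)] The increase of $U$ along any path is at most its cost.
\item[(ii)] Start the reversed chains $X_n^*$ from arbitrary distributions, and
set $x^n(-t)=X_n^*(t)/n$ and $v_a^n(-t)=q_a^*(X_n^*(t))/n$. Along a further
subsequence, $(x^n,v^n)$ converges in law, locally uniformly in $x$ and weak-$*$
in $v$, to a random path on $(-\infty,0]$. Almost surely this path is optimal for
$U$ and satisfies $\sum_av_a=\sum_af_a(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $U_\eps$ be a mollification of $U$ at scale $\eps$, and let $x$ range over
a compact subset of $E^\circ$. For $|X/n-x|\le\eps$ the ratios $\rho_{l_a}(X)$ are
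bounded, so (\ref{eq:bal}) gives
$\sum_af_a(x)(\rho_{l_a}(X)-1)=O(\eps+1/n)$. Averaging, Jensen's inequality and
(\ref{eq:avg}) yield $H(x,\nabla U_\eps(x))\le C\eps$. Integrating
(\ref{eq:young}) and letting $\eps\to0$ proves (i) for paths in $E^\circ$. For a
general path, apply this to $(x+s(\bar x-x),(1-s)v)$. By
Lemma~\ref{lem:basic}(iv), the upper limit of its cost as $s\to0$ is at most the
original cost.

(ii) The $v^n$ are bounded by (\ref{eq:bal}), and the martingale part of $x^n$ has
variance $O(1/n)$ on bounded intervals. This gives tightness and the two linear
relations between $x$ and $v$ in the limit. Moreover
\begin{equation}\label{eq:QV}
 -Q^*V_n(X)=\frac1n\sum_aq_a^*(X)\log\frac{q_a^*(X)}{q_a(X-l_a)} .
\end{equation}
The jumps of $V_n$ are $O(n^{-1}\log n)$, so the martingale in Dynkin's formula
for $V_n(X_n^*)$ also tends to zero. Pass to an almost surely convergent
representation. For $\delta>0$, the denominators in (\ref{eq:QV}) are eventually
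at most $n(f_a(x(t))+\delta)$ on $[-T,0]$. By convexity in $v$,
\[
 U(x(0))-U(x(-T))\ge\int_{-T}^0\sum_av_a\log\frac{v_a}{f_a(x)+\delta}\,dt .
\]
As $\delta\to0$ the right side tends to the cost, because $\sum v_a=\sum f_a$.
Together with (i), this gives equality on every subinterval.
\end{proof}

\begin{proposition}\label{prop:ldp}
We have $\max_{S_n}|V_n-V|\to0$, and $V(x)>0$ for $x\ne x^*$.
\end{proposition}

\begin{proof}
Let $U$ be a subsequential limit and $x\in E$. Lemma~\ref{lem:rev}(ii) gives an
optimal path on $(-\infty,0]$ ending at $x$, with total cost at most $U(x)$. For
bounded arguments $\ell(v,f)\ge c(v-f)^2$. So, for fixed $T$, the distance on
$[-t-T,-t]$ between the path and a solution of (\ref{eq:ode}) tends to zero as
$t\to\infty$. Uniform attraction gives $x(-t)\to x^*$. Thus $U(x)\ge U(x^*)$ for
all $x$, and $U(x^*)=0$.

Lemma~\ref{lem:rev}(i) now gives $U\le V$. Conversely,
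$V(x)\le V(x(-t))+U(x)$, and $V(x')\le C|x'-x^*|$ near $x^*$ by
Lemma~\ref{lem:basic}(ii). So $U=V$. If $V(x)=0$, the path solves (\ref{eq:ode})
on $(-\infty,0]$, and uniform attraction forces $x=x^*$.
\end{proof}

From now on ``optimal'' refers to $V$. Every point of $E$ is the endpoint of an
optimal path on $(-\infty,0]$, and these paths can be chosen with a common bound
on the flux.

\subsection{Properties of optimal paths}

Let $\cG$ be the set of points of $E^\circ$ at which $V$ is differentiable. It has
full measure by Rademacher's theorem. We need the stronger fact that optimal paths
spend no time outside it.

\begin{lemma}\label{lem:opt}
On an optimal path, for almost every $t$,
\[
 x(t)\in\cG\qquad\text{and}\qquad v_a(t)=f_a(x(t))\,e^{l_a\cdot\nabla V(x(t))}.
\]
Furthermore, $H(x,\nabla V(x))=0$ for every $x\in\cG$.
\end{lemma}

\begin{proof}
\emph{Step 1: $v_a>0$ almost everywhere on $\{f_a>0\}$.} Work on a compact time
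interval, and let $\phi(t)$ be the distance to its endpoints. By
Lemma~\ref{lem:basic}(ii) there is a measurable $w$ with $1\le w_a\le C$ and
$\sum_aw_al_a=\frac{d}{dt}[\phi(\bar x-x)]$. The path
$(x+\eps\phi(\bar x-x),v+\eps w)$ has the same endpoints. Its rates satisfy
$f_b'\ge(1-C\eps)f_b+c\eps\phi$ and $|f_b'-f_b|\le C\eps$. By the log-sum
inequality,
\[
 (v_b+\eps w_b)\log\frac{v_b+\eps w_b}{f_b'}
 \le v_b\log\frac{v_b}{(1-C\eps)f_b}+\eps w_b\log\frac{w_b}{c\phi}.
\]
So each term of the running cost increases by at most $C\eps(1+|\log\phi|)$, whose
integral is $O(\eps)$. Where $v_a=0$ and $f_a\ge\delta$, the $a$th term changes by
at most $\eps\log\eps+C_\delta\eps$. If this happened on a set of positive
measure, the total cost would fall for small $\eps$, contradicting
Lemma~\ref{lem:rev}(i).

\emph{Step 2: $x(t)\in E^\circ$ almost everywhere.} For almost every $t$ we have
$\dot x_P=0$ whenever $x_P=0$. Since the cost is finite, we also have $v_b=0$
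whenever $f_b=0$. At a point outside $E^\circ$, Lemma~\ref{lem:basic}(i) and
Step~1 would give a derivative $P$ with $x_P=0$ and $\dot x_P\ge v_a>0$.

\emph{Step 3: differentiability.} Let $t$ be an interior Lebesgue point of the
flux, with $x=x(t)\in E^\circ$ and $v=v(t)>0$. For small $w\in\R^{\cA}$, replace
the flux on $[t-s,t]$ by its average plus $w$. This gives a path from $x(t-s)$ to
$x+s\sum_aw_al_a$. The average flux on $[t,t+s]$ minus $w$ leads from that point
to $x(t+s)$. Apply Lemma~\ref{lem:rev}(i) to these two paths, and optimality to
the original one. Uniformly in small $w$, as $s\to0$,
\[
 \Big|V\Big(x+s\sum_aw_al_a\Big)-V(x)-s\sum_aw_a\log\frac{v_a}{f_a(x)}\Big|
 \le Cs|w|^2+o(s).
\]
Since $|w|$ can be fixed as small as we wish, $V$ is differentiable at $x$ and
$l_a\cdot\nabla V(x)=\log(v_a/f_a(x))$.

Finally, let $x\in\cG$ and $p=\nabla V(x)$. A short path from $x$ with flux
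$f_a(x)e^{l_a\cdot p}$ gives $H(x,p)\le0$. On an optimal path ending at $x$,
(\ref{eq:young}) gives
$V(x)-V(x(-s))\ge p\cdot(x-x(-s))-sH(x,p)-o(s)$. So $H(x,p)\ge0$.
\end{proof}

For $x\in\cG$, the equation $H=0$ gives two forms of the numerator in
(\ref{eq:intro}):
\begin{equation}\label{eq:I}
 I(x)=\tfrac12\sum_af_a(x)\big(e^{l_a\cdot\nabla V(x)/2}-1\big)^2
 =\sum_af_a(x)\big(1-e^{l_a\cdot\nabla V(x)/2}\big).
\end{equation}
We define
\[
 \alpha_\infty=\inf\big\{I(x)/V(x):x\in\cG,\ x\ne x^*\big\}.
\]

\begin{lemma}\label{lem:pos}
For every $r>0$, $\inf\{I(x):x\in\cG,\ |x-x^*|\ge r\}>0$.
\end{lemma}

\begin{proof}
On $\cG$ put $d_a=(1-e^{l_a\cdot\nabla V})_+$, $d=\sum_ad_a$ and
$\Delta=\sum_af_ad_a$. Since $H=0$, we have
$\sum_af_a|e^{l_a\cdot\nabla V}-1|=2\Delta$. By the Cauchy--Schwarz inequality
$\Delta\le C\sqrt I$, so it suffices to bound $\Delta$ from below. On an optimal
path, $\sum_a|v_a-f_a|=2\Delta$ almost everywhere.

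\emph{Step 1: a backward estimate.} Suppose that an optimal path ends at
$x(0)\in\cG$ and that $f_a\ge\delta$ on $[-t,0]$. We claim that
\begin{equation}\label{eq:back}
 \operatorname*{ess\,sup}_{[-t,0]}d_a(x(\cdot))
 \le d_a(x(0))+C_\delta\int_{-t}^0d(x(s))\,ds .
\end{equation}
Let $w$ be a bounded probability density on $[-t,0]$. Keep the starting point and
add $\eps w$ to $v_a$, so that the endpoint moves by $\eps l_a$. By
Lemma~\ref{lem:basic}(iii) the new curve stays in $E$, and its rates satisfy
$-C_\delta\eps f_b\le f_b'-f_b\le C\eps$. Convexity of $\ell$ gives
\begin{align*}
 \ell(v_b,f_b')-\ell(v_b,f_b)&\le(1-v_b/f_b')(f_b'-f_b)\\
 &\le C_\delta\eps\big[(1-v_b/f_b')_++(v_b-f_b')_+\big],\\
 \ell(v_a+\eps w,f_a')-\ell(v_a,f_a')&\le\eps w\log\big((v_a+\eps w)/f_a'\big).
\end{align*}
The change in cost is at least $V(x(0)+\eps l_a)-V(x(0))$. Divide by $\eps$ and
use Fatou's lemma, the integrands being bounded above. This gives
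\[
 l_a\cdot\nabla V(x(0))\le\int_{-t}^0w(s)\,l_a\cdot\nabla V(x(s))\,ds
 +C_\delta\int_{-t}^0d(x(s))\,ds .
\]
As $w$ is arbitrary and $u\mapsto(1-e^u)_+$ is nonincreasing and $1$-Lipschitz,
(\ref{eq:back}) follows.

\emph{Step 2: the boundary.} Suppose that $x_j\in\cG$, $\Delta(x_j)\to0$ and
$x_j\to z\notin E^\circ$. Consider optimal paths ending at $x_j$, on a short
interval $[-\tau,0]$. If $f_a(z)>0$, then $d_a\le C\tau+o(1)$ there by
(\ref{eq:back}). If $f_a(z)=0$, then $f_a\le C\tau+o(1)$. Hence
$\Delta\le C\tau+o(1)$ and $\dot x=F(z)+O(\tau)+o(1)$, with constants independent
of $\tau$. Choose $P$ with $z_P=0<F_P(z)$. For small $\tau$ and large $j$ we get
$x_P(-\tau)<0$, which is impossible. So there are a compact $E'\subset E^\circ$
and $\Delta_0>0$ such that $\Delta\ge\Delta_0$ on $\cG\setminus E'$.

\emph{Step 3: the interior.} Suppose that $\Delta(x_j)\to0$. Then eventually
$x_j\in E'$, and $d(x_j)\to0$. Follow an optimal path backwards from $x_j$. As
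long as it stays in a fixed compact neighbourhood of $E'$ in $E^\circ$,
(\ref{eq:back}) and Gronwall's inequality give $d(x(-t))\le e^{Ct}d(x_j)$ almost
everywhere. For $t\le T$ and large $j$ this makes $\Delta<\Delta_0$, so the path
stays in $E'$ throughout $[-T,0]$. It is therefore within $o(1)$ of a solution of
(\ref{eq:ode}) on that interval. Since $T$ is arbitrary, uniform attraction gives
$x_j\to x^*$.
\end{proof}

\section{The steady-state distribution (II): near the equilibrium}

Proposition~\ref{prop:ldp} determines $\log\pi$ only up to $o(n)$, which is too
coarse near $x^*$. There we estimate the ratios $\rho_z$ themselves, by a maximum
principle for $Q^*$.

Put $y=X/n-x^*$ and $Z=\sqrt n\,y$. Define positive definite matrices $D$ and
$\Sigma$, and a number $\sigma_\infty$, by
\begin{equation}\label{eq:lyap}
 D=\sum_af_a(x^*)l_al_a^T,\qquad J\Sigma+\Sigma J^T+D=0,\qquad
 \sigma_\infty=\min_{p\ne0}\frac{p\cdot Dp}{2\,p\cdot\Sigma p}.
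\end{equation}

\begin{proposition}\label{prop:grad}
For $z\in\Lambda$ and $\eps>0$ there is $r>0$ such that, for large $n$,
\[
 \big|\log\rho_z(X)-z\cdot\Sigma^{-1}y\big|\le\eps\big(|y|+n^{-1/2}\big)
 \qquad\text{whenever }|y|\le r .
\]
\end{proposition}

\begin{proof}
Fix a small ball $B$ about $x^*$, on a neighbourhood of which the rates are
positive and $C^2$. On $B$ each $\rho_z$ is bounded above and below, by
Lemma~\ref{lem:cont}. By definition,
\[
 \pi(X)Q^*\rho_z(X)=\sum_bq_b(X-l_b)\pi(X-l_b-z)-q(X)\pi(X-z).
\]
Subtracting the balance equation at $X-z$ gives
\begin{equation}\label{eq:Qrho}
 Q^*\rho_z=\sum_b(z\cdot\nabla f_b)(\rho_{z+l_b}-\rho_z)+O(1/n).
\end{equation}
Also $\sum_aq_a(X-l_a)(\rho_{l_a}-1)=O(1)$ by (\ref{eq:bal}), so (\ref{eq:QV})
yields
\begin{equation}\label{eq:super}
 Q^*V_n\le-c\sum_a(\rho_{l_a}-1)^2+C/n .
\end{equation}

\emph{Step 1: $\rho_z\to1$ as $y\to0$ and $n\to\infty$.} For a large constant $R$,
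the function $\pm(\rho_{l_a}-1)-RV_n$ is negative near the boundary of $B$. At a
positive maximum, $Q^*$ applied to it is nonpositive. By (\ref{eq:Qrho}) and
(\ref{eq:super}), $(\rho_{l_a}-1)^2\le C(1/R+1/n)$ at that point. Thus
\[
 |\rho_{l_a}-1|\le RV_n+C(1/R+1/n)^{1/2}\qquad\text{on }B.
\]
This proves the claim for $z=l_a$. The general case follows from
$\rho_{z+z'}(X)=\rho_z(X)\rho_{z'}(X-z)$.

\emph{Step 2: a barrier.} Fix a basis $z_1,\dots,z_k$ of $\Lambda$. Define
$p(X)\in\cT$ by $z_i\cdot p=\rho_{z_i}-1$, and put $\xi=\Sigma p-y$. By (A3) there
is an inner product with $\langle\xi,J\xi\rangle\le-c_0\|\xi\|^2$, where $c_0>0$.
Given any $r_n\to0$, choose $\theta_n\to0$ such that $\theta_n\ge n^{-1/8}$ and
$V_n\le\theta_n$ on $\{|y|\le r_n\}$. Put
\[
 \omega=\big(y\cdot\Sigma^{-1}y+A/n\big)^{1/2},\qquad
 \Psi=(V_n-\theta_n)_+^2/\theta_n^2 .
\]
We show that, for a fixed large $A$, every small $\eps>0$ and large $n$,
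\begin{equation}\label{eq:barrier}
 \|\xi\|\le\eps\omega+\Psi\qquad\text{on }B .
\end{equation}
Otherwise, along a subsequence, $\|\xi\|-\eps\omega-\Psi$ has a positive maximum
at some state $X$. Since $\xi$ is bounded, $V_n(X)=O(\theta_n)$. Hence $y\to0$,
and $m=\|\xi(X)\|\to0$ by Step~1. As $m\ge\eps\omega$, each of $|y|$, $|p|$ and
$n^{-1/2}$ is $O(m)$.

\emph{Step 3: $\pi$ is nearly exponential around $X$.} For fixed $z$, passing from
$X$ to $X-z$ changes $y$ and $\omega$ by $O(1/n)$ and $\Psi$ by
$O(1/(n\theta_n))$. These changes are $o(m)$. By maximality
$\|\xi(X-z)\|\le m+o(m)$, so $|p(X-z)|\le C_\eps m+o(m)$. Along a further
subsequence, the limit $u(z)=\lim(\rho_z(X)-1)/m$ therefore exists for all $z$ and
has bounded increments. The balance equation at $X-z$ gives
\[
 \sum_bf_b(x^*)\big(u(z+l_b)-u(z)\big)=0 .
\]
Each increment $u(\cdot+z')-u(\cdot)$ is a bounded solution of this equation, and
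so is constant by (T1) in the appendix. Hence $u$ is linear. This means that
$\rho_z-1=z\cdot p+o(m)$ at $X$, for every $z$.

\emph{Step 4: the contradiction.} At $X$, (\ref{eq:Qrho}) and the definition of
$q_a^*$ now give
\[
 Q^*p=J^Tp+o(m),\qquad Q^*y=-Jy-Dp+o(m).
\]
By (\ref{eq:lyap}), $Q^*\xi=-J\xi+o(m)$. Convexity of the norm gives
$Q^*\|\xi\|\ge c_0m-o(m)$. Next, (\ref{eq:lyap}) implies
$\Sigma^{-1}y\cdot(Jy+D\Sigma^{-1}y)\ge0$. Using $p=\Sigma^{-1}(y+\xi)$ and
concavity of the square root,
\[
 Q^*\omega\le\frac{Q^*(\omega^2)}{2\omega}
 \le C_0m+\frac{C_0}{n\omega}+o(m)\le C_0m+\frac{C_0\omega}{A}+o(m),
\]
where $C_0$ depends on neither $\eps$ nor $A$. Finally, Taylor's formula and
(\ref{eq:super}) give $Q^*\Psi\le C/(n\theta_n^2)=o(m)$. Therefore
\[
 0\ge Q^*(\|\xi\|-\eps\omega-\Psi)(X)\ge\big(c_0-C_0\eps-C_0/A-o(1)\big)m .
\]
This is false for $A=4C_0/c_0$ and $\eps\le1/A$, which proves (\ref{eq:barrier}).

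Since $\Psi=0$ on $\{|y|\le r_n\}$ and $r_n\to0$ was arbitrary, the proposition
holds for $z=z_i$. The product formula in Step~1 extends it to all $z$.
\end{proof}

\begin{corollary}\label{cor:local}
\begin{enumerate}
\item[(i)] As $y\to0$, $V\sim\frac12y\cdot\Sigma^{-1}y$. On all of $S_n$,
$c|Z|^2\le nV\le C|Z|^2$.
\item[(ii)] $0<\alpha_\infty\le\sigma_\infty/2$.
\item[(iii)] Under $\pi$, $Z$ converges to $\gamma=N(0,\Sigma)$ in law and in all
moments. Uniformly for bounded $Z$, $n^{k/2}\pi(X)$ converges to a positive
multiple of the density of $\gamma$.
\item[(iv)] For every $\eps>0$ and large $n$,
$-\log(n^{k/2}\pi)\le(1+\eps)nV+C_\eps$ on $S_n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Sum Proposition~\ref{prop:grad} along straight routes and let $n\to\infty$. The
local Lipschitz constant of $V-\frac12y\cdot\Sigma^{-1}y$ is then $o(|y|)$. With
Proposition~\ref{prop:ldp} this gives (i). It also gives, on $\cG$ and with
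$p=\Sigma^{-1}y$,
\[
 \frac IV=\frac{p\cdot Dp}{4\,p\cdot\Sigma p}+o(1)\qquad(y\to0).
\]
Since $\cG$ is dense, this and Lemma~\ref{lem:pos} prove (ii).

Let $X^\circ$ be a state nearest to $nx^*$. The straight route from $X^\circ$ to
$X$ has $O(1+n|y|)$ steps. So for every $\eps$ there is $r$ such that, for large
$n$,
\[
 \Big|\log\frac{\pi(X^\circ)}{\pi(X)}-\tfrac12Z\cdot\Sigma^{-1}Z\Big|
 \le\eps(1+|Z|^2)\qquad(|y|\le r).
\]
The set $\{|y|>r\}$ has exponentially small probability. Summing over $X$ and
using dominated convergence determines $\lim n^{k/2}\pi(X^\circ)$ and proves
(iii). Part (iv) follows from the same estimate for $|y|\le r$, and from
Proposition~\ref{prop:ldp} elsewhere.
\end{proof}

\section{The limits of the two constants}

We first bound $\alpha_n$ from above with a test function. The matching lower
bound rests on a sharp estimate of the Dirichlet form, which also yields the limit
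of the spectral gap.

\subsection{An upper bound}

\begin{lemma}\label{lem:upper}
$\limsup_n\alpha_n\le\alpha_\infty$.
\end{lemma}

\begin{proof}
Fix $x\in\cG\setminus\{x^*\}$. Let $h\ge0$ be a fixed smooth bump function,
rescaled to the ball of radius $\eps$ about $x$, with $\eta=h^2$ a probability
density. Let $u$ be the multiple of $h/\sqrt\pi$ with $\pi(u^2)=1$. Then
$\Ent(u^2)=n\langle V_n\rangle_\eta+O(\log n)$. By (\ref{eq:dir}),
\[
 \frac{\cE(u)}n=\sum_af_a(x)\big(1-\langle\rho_{l_a}^{1/2}\rangle_\eta\big)
 +O(\eps)+o(1).
\]
By Jensen's inequality and (\ref{eq:avg}), the lower limit of
$\langle\rho_{l_a}^{1/2}\rangle_\eta$ is at least
$\exp(\frac12l_a\cdot\int\eta\nabla V)$. Since $V$ is differentiable at $x$, we
have $\int\eta\nabla V=-\int V\nabla\eta\to\nabla V(x)$ as $\eps\to0$. The second
formula in (\ref{eq:I}) gives $\limsup\alpha_n\le I(x)/V(x)$.
\end{proof}

\subsection{A lower bound for the Dirichlet form}

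For positive functions $\phi_a$ on $E$ and $g\ge0$, we have
$2\sqrt{gg^a}\le\phi_ag+g^a/\phi_a$. Inserting this in (\ref{eq:dir}) gives
\begin{equation}\label{eq:test}
 \cE(\sqrt g)\ge\pi\Big(g\sum_a\Big[q_a-\tfrac12q_a\phi_a
 -\frac{q_a^*}{2\phi_a((X-l_a)/n)}\Big]\Big).
\end{equation}
The natural choice $\phi_a=e^{l_a\cdot\nabla V/2}$ is not available when $g\pi$
concentrates on the boundary or on a corner of $V$. By Lemma~\ref{lem:opt},
however, the reversed chain leaves such places at once. The next lemma shows that
running it for a short time hardly increases the Dirichlet form.

\begin{lemma}\label{lem:short}
Let $g>0$, $\pi(g)=1$ and $g_t=e^{tQ}g$. For every $\delta>0$ and large $n$,
\[
 \cE(\sqrt{g_t})\le\cE(\sqrt g)+\big(C\sqrt\delta+C_\delta t\big)n ,
\]
uniformly in $g$.
\end{lemma}

\begin{proof}
We use the last expression in (\ref{eq:dir}). Its first term has derivative
$\pi(g_tQ^*q)=O(n)$. Fix $a$, and put $h=(g_tg_t^a)^{1/2}$ and
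$\chi=(q_a-\delta n)_+$. Since $\pi(q_ag_t^a)=\pi(q_a^*g_t)\le Cn$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
 \pi(q_ah)\le Cn,\qquad0\le\pi\big((q_a-\chi)h\big)\le C\sqrt\delta\,n .
\end{equation}
Where $\chi(X)>0$, Lemma~\ref{lem:basic}(iii) gives
$q_b(X+l_a)\ge(1-C_\delta/n)q_b(X)$. Also $q(X+l_a)\le q(X)+C$. So at such $X$
both $G=g_t$ and $G=g_t^a$ satisfy
\[
 \partial_tG(X)\ge(1-C_\delta/n)\sum_bq_b(X)G(X+l_b)-(q(X)+C)G(X).
\]
By the inequality of arithmetic and geometric means, so does $G=h$. Multiply by
$\pi\chi$, sum, and discard the nonnegative terms from states where $\chi=0$:
\[
 \frac{d}{dt}\pi(\chi h)\ge\sum_{\chi(X)>0}\pi(X)h(X)
 \Big[\Big(1-\frac{C_\delta}n\Big)\sum_bq_b^*(X)\chi(X-l_b)-(q(X)+C)\chi(X)\Big].
\]
The increments of $\chi$ are bounded and $\chi\le Cn$. By (\ref{eq:bal}) the
bracket is at least $-C_\delta n$. On the range of summation $n\le q_a/\delta$, so
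(\ref{eq:cs}) gives $\frac d{dt}\pi(\chi h)\ge-C_\delta n$. The second bound in
(\ref{eq:cs}) completes the proof.
\end{proof}

\begin{lemma}\label{lem:far}
Uniformly over $u$ with $\pi(u^2)=1$,
$\ \cE(u)/n\ge\alpha_\infty\pi(u^2V)-o(1)$.
\end{lemma}

\begin{proof}
Since $\cE(|u|)\le\cE(u)$, we may by continuity take $u=\sqrt g$ with $g>0$.
Consider any sequence of such $g$. The reversed chain started from $g\pi$ has law
$g_t\pi$ at time $t$. Pass to a subsequence as in Lemma~\ref{lem:rev}(ii), with
limit $(x,v)$. For continuous positive $\phi_a$, (\ref{eq:test}) gives
\[
 \liminf_n\frac1n\int_0^\tau\cE(\sqrt{g_t})\,dt\ge
 \mathbb E\int_{-\tau}^0\sum_a
 \Big[f_a(x)-\tfrac12f_a(x)\phi_a(x)-\frac{v_a}{2\phi_a(x)}\Big]dt .
\]
By Lemma~\ref{lem:opt}, the right side is an integral against a finite measure
carried by $\cG$, and $v_a=f_ae^{l_a\cdot\nabla V}$ is a bounded function of $x$.
By approximation, the inequality extends to Borel $\phi_a$ with values in
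$[1/R,R]$. Take the truncations of $e^{l_a\cdot\nabla V/2}$ to this interval and
let $R\to\infty$. Both $f_a\phi_a$ and $v_a/\phi_a$ are at most $f_a+v_a$. So the
right side tends to $\mathbb E\int_{-\tau}^0I(x)\,dt$, which is at least
$\alpha_\infty\mathbb E\int_{-\tau}^0V(x)\,dt$. By Lemma~\ref{lem:short},
\[
 \liminf_n\frac{\cE(\sqrt g)}n\ge
 \frac{\alpha_\infty}\tau\,\mathbb E\int_{-\tau}^0V(x(t))\,dt
 -C\sqrt\delta-C_\delta\tau .
\]
Let $\tau\to0$ and then $\delta\to0$. As $\pi(gV)\to\mathbb EV(x(0))$, the lemma
follows.
\end{proof}

\begin{proposition}\label{prop:hardy}
For every $\eps>0$ there is $C_\eps$ such that, for large $n$ and all $u$,
\[
 \cE(u)\ge(\alpha_\infty-\eps)\,\pi(u^2\,nV)-C_\eps\pi(u^2).
\]
\end{proposition}

\begin{proof}
First let $u$ be supported in $\{|y|\le r\}$. Put $s_a=l_a\cdot\Sigma^{-1}y$ and
use (\ref{eq:test}) with $\phi_a=e^{s_a/2}$. Given $\eps'>0$, if $r$ is small then
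(\ref{eq:bal}) and Proposition~\ref{prop:grad} show that the sum in
(\ref{eq:test}) equals
\[
 \tfrac12\sum_aq_a\big[1-e^{s_a/2}+\rho_{l_a}(1-e^{-s_a/2})\big]+O(1)
 =\frac n8\sum_af_a(x^*)s_a^2+O(\eps'|Z|^2+1).
\]
The main term is at least $\frac{\sigma_\infty}4Z\cdot\Sigma^{-1}Z$. By
Corollary~\ref{cor:local}(i) and (ii), the claim holds for such $u$ once $r$ is
small enough. If $u$ is supported in $\{|y|\ge r/2\}$, it follows from
Lemma~\ref{lem:far}, since $V$ has a positive lower bound there.

For general $u$, take Lipschitz functions $\chi_1,\chi_2$ on $E$, supported in
these two regions, with $\chi_1^2+\chi_2^2=1$. Add the inequalities for $\chi_1u$
and $\chi_2u$, and use
\[
 \cE(\chi_1u)+\cE(\chi_2u)-\cE(u)
 =\tfrac12\sum_{a,i}\pi\big(q_auu^a(\chi_i^a-\chi_i)^2\big)
 \le\frac{C_r}n\pi(u^2).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:def}
For every $\beta>1/\alpha_\infty$ there is $C_\beta$ such that, for large $n$ and
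all $u$,
\[
 \Ent(u^2)\le\beta\,\cE(u)+C_\beta\pi(u^2).
\]
\end{corollary}

\begin{proof}
Let $\pi(u^2)=1$ and $h=u\sqrt\pi$, extended by zero to $nx_0+\Lambda$. In a fixed
small ball about $x^*$ we use
\[
 h^a-h=\sqrt\pi\,(u^a-u)+h^a\big(1-\rho_{l_a}(X+l_a)^{1/2}\big)
\]
and Proposition~\ref{prop:grad}. Elsewhere we use $(h^a-h)^2\le2h^2+2(h^a)^2$ and
$n\le C|Z|^2$. Together these give
\[
 n\sum_{X,a}(h^a-h)^2\le C\big(\cE(u)+1+\pi(u^2nV)\big)\le C(1+\cE(u)),
\]
by Proposition~\ref{prop:hardy} and $\alpha_\infty>0$. Now (T2) and
Corollary~\ref{cor:local}(iv) yield
\begin{align*}
 \Ent(u^2)&=\sum_Xh^2\log(n^{k/2}h^2)-\pi\big(u^2\log(n^{k/2}\pi)\big)\\
 &\le\tfrac k2\log\big(C(1+\cE(u))\big)+(1+\eps)\pi(u^2nV)+C_\eps .
\end{align*}
The first term is at most $\eps\cE(u)+C_\eps$. Apply
Proposition~\ref{prop:hardy} to the second, and take $\eps$ small.
\end{proof}

\subsection{The spectral gap}

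We regard functions on $S_n$ as step functions of $Z$, and write
$\cE_\gamma(u)=\frac12\int\nabla u\cdot D\nabla u\,d\gamma$. Since
$2\sigma_\infty\Sigma\le D$, the Gaussian inequalities (T3) give
\begin{equation}\label{eq:gauss}
 \sigma_\infty\Var_\gamma(u)\le\cE_\gamma(u),\qquad
 \tfrac12\sigma_\infty\Ent_\gamma(u^2)\le\cE_\gamma(u).
\end{equation}

\begin{lemma}\label{lem:comp}
Suppose that $\pi(u_n^2)+\cE(u_n)$ is bounded. Along a subsequence, $u_n$
converges in $L^2_{\rm loc}$ to some $u\in H^1_{\rm loc}$, and
$\liminf\cE(u_n)\ge\cE_\gamma(u)$. The $u_n^2$ are uniformly integrable under
$\pi$, and $\pi(G(u_n))\to\gamma(G(u))$ for continuous $G$ of at most quadratic
growth.
\end{lemma}

\begin{proof}
For bounded $Z$, both $n^{k/2}\pi$ and $q_a/n$ converge uniformly to positive
limits. Hence $u_n$ and the difference quotients $\sqrt n(u_n^a-u_n)$ are bounded
in $L^2_{\rm loc}$. The Kolmogorov--Riesz theorem gives a convergent subsequence.
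The quotients converge weakly to $l_a\cdot\nabla u$, which gives the bound on the
Dirichlet forms. By Proposition~\ref{prop:hardy}, $\pi(|Z|^2u_n^2)$ is bounded. So
large values of $|Z|$ contribute uniformly little, and the other assertions
follow.
\end{proof}

\begin{theorem}\label{thm:gap}
For a model with rates (\ref{eq:rates}) satisfying (A1) and (A3), $\sigma_n$
converges to the number $\sigma_\infty$ in (\ref{eq:lyap}). This is the least
eigenvalue of $\frac12D\Sigma^{-1}$.
\end{theorem}

\begin{proof}
The functions $p\cdot Z$ and Corollary~\ref{cor:local}(iii) give
$\limsup\sigma_n\le\sigma_\infty$. Choose $u_n$ with mean zero, variance one and
$\cE(u_n)=\sigma_n$. Every limit in Lemma~\ref{lem:comp} has mean zero and
variance one. So (\ref{eq:gauss}) gives $\liminf\sigma_n\ge\sigma_\infty$.
\end{proof}

\subsection{The Log-Sobolev constant}

It remains to remove the term $C_\beta\pi(u^2)$ from Corollary~\ref{cor:def}
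without enlarging $\beta$. This gives the main result of the paper.

\begin{theorem}\label{thm:main}
For a model with rates (\ref{eq:rates}) satisfying (A1) and (A3),
\[
 \lim_{n\to\infty}\alpha_n=\alpha_\infty=\inf_{x\in\cG\setminus\{x^*\}}
 \frac{\frac12\sum_af_a(x)\big(e^{\,l_a\cdot\nabla V(x)/2}-1\big)^2}{V(x)},
\]
and $0<\alpha_\infty\le\sigma_\infty/2$.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:local}(ii) and Lemma~\ref{lem:upper}, only
$\liminf\alpha_n\ge\alpha_\infty$ is left. Suppose that it fails. Then there are
$\beta'>\beta>1/\alpha_\infty\ge2/\sigma_\infty$ and, along a subsequence,
functions $u_n\ge0$ with
\[
 \pi(u_n^2)=1,\qquad t_n^2=\cE(u_n)>0,\qquad\Ent(u_n^2)\ge\beta't_n^2 .
\]
Corollary~\ref{cor:def} shows that $t_n$ is bounded, so we may assume $t_n\to t$.
Fix $\eps>0$ with $(1+\eps)\beta<\beta'$.

Let $\Theta(s)=s^2\log s^2-s^2+1$, so that $\Ent(u_n^2)=\pi(\Theta(u_n))$. For
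$R\ge2$ and $s\ge0$,
\[
 \Theta(R+s)\le(1+\eps)\big[\Theta(R)+s^2\log_+s^2\big]+C_\eps s^2\log R .
\]
Indeed, for a small $\delta$ depending on $\eps$, the first term suffices when
$s\le\delta R$, the second when $s\ge R/\delta$, and the third in between. Put
$w_n=(u_n-R)_+$. As $\pi(w_n^2)\le1$, we have
$\pi(w_n^2\log_+w_n^2)\le\Ent(w_n^2)+\pi(w_n^2)$. Also
$\cE(w_n)\le t_n^2-\cE(u_n\wedge R)$. Applying Corollary~\ref{cor:def} to $w_n$
gives
\begin{equation}\label{eq:split}
 \beta't_n^2\le(1+\eps)\big[\pi(\Theta(u_n\wedge R))-\beta\cE(u_n\wedge R)
 +\beta t_n^2\big]+C\pi(w_n^2)\log R ,
\end{equation}
with $C$ independent of $R$.

\emph{Case 1: $t>0$.} Let $u$ be a limit of $u_n$ as in Lemma~\ref{lem:comp}. Then
$\gamma(u^2)=1$, and $u^2\log u^2$ is integrable by (\ref{eq:gauss}). So
$\gamma((u-R)_+^2)\log R\to0$ as $R\to\infty$. Let $n\to\infty$ and then
$R\to\infty$ in (\ref{eq:split}). Using (\ref{eq:gauss}) again,
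\[
 \beta't^2\le(1+\eps)\big[\Ent_\gamma(u^2)-\beta\cE_\gamma(u)+\beta t^2\big]
 \le(1+\eps)\beta t^2 ,
\]
a contradiction.

\emph{Case 2: $t=0$.} By Theorem~\ref{thm:gap}, $\Var(u_n)=O(t_n^2)$, so
$\pi(u_n)=1-O(t_n^2)$. Lemma~\ref{lem:comp} applies to $(u_n-1)/t_n$ and gives a
limit $u$ with mean zero. Take $R=2$. Uniform integrability gives
$\pi(w_n^2)=o(t_n^2)$, so $(u_n\wedge2-1)/t_n$ has the same limit. Since
$\Theta(1+s)=2s^2+o(s^2)$, it also gives
$\pi(\Theta(u_n\wedge2))/t_n^2\to2\gamma(u^2)$. Divide (\ref{eq:split}) by $t_n^2$
and use (\ref{eq:gauss}):
\[
 \beta'\le(1+\eps)\big[2\gamma(u^2)-\beta\cE_\gamma(u)+\beta\big]
 \le(1+\eps)\beta .
\]
This is again a contradiction.
\end{proof}

\section{Convergence of the fluid approximation}

We now return to the convergence question for which the two constants were
introduced in~\cite{DH}. Assumption (A3) is no longer made.

\subsection{The particular condition}

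\begin{lemma}\label{lem:mean}
Under (A1) and (A2), for every initial state $X\in S_n$ and $t\ge0$,
\[
 \big|\mathbb E_X[X_n(t)/n]-\bar m_n\big|\le C\alpha_n^{-1/2}e^{-\alpha_nt},
\]
where $\bar m_n$ is the steady-state mean of $X_n/n$.
\end{lemma}

\begin{proof}
Let $u(X)=p\cdot X$ with $|p|=1$, and let $\theta>0$. By (\ref{eq:bal}),
\[
 \cE(e^{\theta u/2})\le C\theta^2\sum_a\pi\big((q_a+q_a^*)e^{\theta u}\big)
 \le Cn\theta^2\pi(e^{\theta u}).
\]
Following Herbst, the derivative of $\theta^{-1}\log\pi(e^{\theta u})$ is therefore
at most $Cn/\alpha_n$. So
$\log\pi(e^{\theta(u-\pi(u))})\le Cn\theta^2/\alpha_n$. The entropy inequality
then gives $|\pi(gu)-\pi(u)|^2\le Cn\Ent(g)/\alpha_n$ for every probability
density $g$. By (T4), the density of $X_n(t)$ has entropy at most
$e^{-2\alpha_nt}nV_n(X)$. Finally $V_n\le C$ by Lemma~\ref{lem:cont}.
\end{proof}

A fluid state has a \emph{tie} if one of the minima in (\ref{eq:rates}) is
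attained there by two derivatives. The rates of a PEPA model are linear near any
state without a tie.

\begin{theorem}\label{thm:dich}
Consider a PEPA model satisfying (A1) and (A2) in which no equilibrium has a tie.
The following are equivalent.
\begin{enumerate}
\item[(i)] The ODEs (\ref{eq:ode}) have a globally asymptotically stable
equilibrium in $E$.
\item[(ii)] $\limsup_n\alpha_n>0$.
\item[(iii)] The particular condition holds uniformly in the initial state: there
are $A,B>0$ with $|\mathbb E_X[X_n(t)/n]-\bar m_n|\le Be^{-At}$ for all large $n$,
all $X\in S_n$ and all $t\ge0$.
\end{enumerate}
If they hold, then $\alpha_n\to\alpha_\infty>0$, and (iii) holds with any
$A<\alpha_\infty$. Otherwise $\alpha_n\to0$.
\end{theorem}

\begin{proof}
The ODEs are linear near each equilibrium, so (i) implies (A3). Then
Theorem~\ref{thm:main} and Lemma~\ref{lem:mean} give (ii) and (iii). Conversely,
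each of (ii) and (iii) gives the bound in (iii) along a subsequence. We may assume
that $\bar m_n$ converges along it, to $x^*$ say. Every point of $E$ is a limit of
rescaled states, by Lemma~\ref{lem:cont}. Kurtz's theorem (T5) then gives
$|x(t)-x^*|\le Be^{-At}$ for every solution of (\ref{eq:ode}). This uniform
attraction, with continuous dependence on initial values, proves (i).
\end{proof}

\subsection{Two case studies}

Consider first one component type without synchronisation. Then $\pi$ is
multinomial and $V(x)=\sum_Px_P\log(x_P/x_P^*)$. With $u_P=(x_P/x_P^*)^{1/2}$, the
ratio $I/V$ becomes $\cE(u)/\Ent(u^2)$ for a single component. So $\alpha_\infty$
is the Log-Sobolev constant of that component, in agreement with the tensorisation
property~\cite{DSC}.

Now take the user--provider model of~\cite{DH}, with unit rates and $N>M$:
\begin{gather*}
 User_1\stackrel{\rm def}{=}(task_1,1).User_2,\qquad
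 User_2\stackrel{\rm def}{=}(task_2,1).User_1,\\
 Provider_1\stackrel{\rm def}{=}(task_1,1).Provider_2,\qquad
 Provider_2\stackrel{\rm def}{=}(reset,1).Provider_1,\\
 User_1[M]\underset{\{task_1\}}{\bowtie}Provider_1[N].
\end{gather*}
Its chains are irreducible and not reversible. Let $x_1$ and $x_2$ be the
populations of $User_2$ and $Provider_2$. Then
$\dot x_i=\min(M-x_1,N-x_2)-x_i$. The difference $x_1-x_2$ decays like $e^{-t}$,
so the minimum is eventually $M-x_1$. Hence (A3) holds with $x_1^*=x_2^*=M/2$. In
these coordinates,
\[
 J=\begin{pmatrix}-2&0\\-1&-1\end{pmatrix},\qquad
 D=\frac M2\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
 \Sigma=\frac M{12}\begin{pmatrix}3&1\\1&5\end{pmatrix}.
\]
The equation $\det(D/2-\sigma\Sigma)=0$ is $14\sigma^2-42\sigma+27=0$. Therefore
\[
 \lim_{n\to\infty}\sigma_n=\frac{21-3\sqrt7}{14}\approx0.933
 \qquad\text{for all }N>M .
\]

The Log-Sobolev constant does depend on $N/M$. Balancing the flow across a level
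of $X_2$ gives $j\,\pi(X_2=j)\le nM\,\pi(X_2=j-1)$. So the state $(0,nN)$ has
probability at most $(eM/N)^{nN}$, and its exit rate is $nN$. Using its indicator
as a test function, for $N>eM$,
\[
 0<\alpha_\infty\le\frac1{\log(N/M)-1}.
\]
For $N\ge24M$ this is less than $\sigma_\infty/2$. The value $\sigma_\infty/2$
suggested by the Gaussian approximation is then wrong, and states far from the
equilibrium determine the infimum in Theorem~\ref{thm:main}.

\section{Related work}

The fluid approximation of PEPA is due to Hillston~\cite{H05}, and its semantics
was developed in~\cite{HB,TGH}. The idea of approaching its long-time behaviour
through $\sigma_n$ and $\alpha_n$ belongs to Ding and Hillston~\cite{DH}. The
passage from (iii) to (i) in Theorem~\ref{thm:dich} is essentially their argument.

The closest precedent for Theorem~\ref{thm:main} is the theorem of Chewi and
Stromme~\cite{CS}. For a Gibbs measure at low temperature, they identify the limit
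of the rescaled Log-Sobolev constant with the Polyak--{\L}ojasiewicz constant of
the given potential. For mean-field diffusions of gradient type, a related
identification was conjectured by Delgadino, Gvalani, Pavliotis and
Smith~\cite{DGPS}, and has been studied in~\cite{BBD,M26,MF}. These works start
from an explicit reversible measure. For non-reversible diffusions, Monmarch\'e
and Wang~\cite{MW} and Huang, Kopfer, Monmarch\'e and Ren~\cite{HKMR} give
sufficient conditions for a Log-Sobolev inequality. We know of no earlier
determination of the limiting constant for a general class of non-reversible
population processes.

For density dependent chains, Barbour, Brightwell and Luczak~\cite{BBL} prove
cutoff in total variation for the approach to equilibrium near an attracting fixed
point. Chazottes, Collet and M\'el\'eard~\cite{CCM} find the limiting spectrum of
killed birth-and-death processes, which are one-dimensional and reversible. Socoll
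and Barbour~\cite{SB} prove local limit approximations for the equilibrium law in
one dimension.

Several of our tools are adapted from elsewhere. The quasipotential comes from
Freidlin and Wentzell~\cite{FW}, and Proposition~\ref{prop:ldp} is a version of a
known type of result; see Borkar and Sundaresan~\cite{BS} for mean-field jump
processes. We proved it because pointwise control up to the boundary is needed.
Time reversal was used to study rare events by Shwartz and Weiss~\cite{SW}.
Step~3 of Lemma~\ref{lem:opt} is the argument used for calibrated curves in weak
KAM theory. Proposition~\ref{prop:grad} is a lattice counterpart of the regularity
of the quasipotential near an equilibrium, proved for diffusions by Day and
Darden~\cite{DD}. Quantities of the form (\ref{eq:I}) appear as generalised Fisher
informations in~\cite{PRS}. Lemma~\ref{lem:short} is a one-sided commutation
estimate in the spirit of Bakry and \'Emery, and the splitting (\ref{eq:split}) is
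in the spirit of Brezis and Lieb.

\section{Conclusions}

For irreducible models satisfying (A3), the large-population limits of the
spectral gap and the Log-Sobolev constant can be found without solving the CTMC.
The gap is determined by the rates and the linearisation at the equilibrium. The
Log-Sobolev constant is determined by a variational problem over all fluid states.
For the PEPA models of Theorem~\ref{thm:dich}, its positivity is equivalent to
global stability of the ODEs and to the uniform particular condition. This
replaces the conjecture of~\cite{DH} by a necessary and sufficient criterion.

Passive rates, equilibria on the boundary and ties at the equilibrium are not
covered. At a tie the fluctuations need not be Gaussian, and the formulae may
change. The quasipotential also has no closed form in general, so evaluating
$\alpha_\infty$ requires the solution of a control problem, whose dimension is
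that of the ODEs.

\begin{thebibliography}{99}

\bibitem{H96} J.~Hillston, A Compositional Approach to Performance Modelling,
Cambridge University Press, 1996.

\bibitem{H05} J.~Hillston, Fluid flow approximation of PEPA models, in: Proc.\
QEST, 2005.

\bibitem{DH} J.~Ding, J.~Hillston, Fundamental results on fluid approximations of
stochastic process algebra models, arXiv:1008.4754.

\bibitem{CS} S.~Chewi, A.~J.~Stromme, The ballistic limit of the log-Sobolev
constant equals the Polyak--{\L}ojasiewicz constant, arXiv preprint, 2024.

\bibitem{DSC} P.~Diaconis, L.~Saloff-Coste, Logarithmic Sobolev inequalities for
finite Markov chains, Ann. Appl. Probab. 6 (1996) 695--750.

\bibitem{HB} R.~A.~Hayden, J.~T.~Bradley, A fluid analysis framework for a
Markovian process algebra, Theoret. Comput. Sci. 411 (2010).

\bibitem{TGH} M.~Tribastone, S.~Gilmore, J.~Hillston, Scalable differential
analysis of process algebra models, IEEE Trans. Software Eng. 38 (2012).

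\bibitem{DGPS} M.~G.~Delgadino, R.~S.~Gvalani, G.~A.~Pavliotis, S.~A.~Smith, Phase
transitions, logarithmic Sobolev inequalities, and uniform-in-time propagation of
chaos for weakly interacting diffusions, Comm. Math. Phys. 401 (2023).

\bibitem{BBD} R.~Bauerschmidt, T.~Bodineau, B.~Dagallier, A criterion on the free
energy for log-Sobolev inequalities in mean-field particle systems,
arXiv:2503.24372.

\bibitem{M26} P.~Monmarch\'e, Equivalence between $N$-particle log-Sobolev
inequalities and non-linear {\L}ojasiewicz inequalities for a class of mean field
systems, arXiv:2609.06574.

\bibitem{MF} The mean-field limit of the log Sobolev constant, arXiv:2612.41399.

\bibitem{MW} P.~Monmarch\'e, S.~Wang, Logarithmic Sobolev inequalities for
non-equilibrium steady states, arXiv:2309.07858.

\bibitem{HKMR} X.~Huang, E.~Kopfer, P.~Monmarch\'e, P.~Ren, Uniform
hypercontractivity and log-Sobolev inequality and applications for non-equilibrium
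kinetic system, arXiv:2507.02518.

\bibitem{BBL} A.~Barbour, G.~Brightwell, M.~Luczak, Convergence to equilibrium for
density dependent Markov jump processes, arXiv:2505.12926.

\bibitem{CCM} J.-R.~Chazottes, P.~Collet, S.~M\'el\'eard, Large population limit
of the spectrum of killed birth-and-death processes, arXiv:2204.10748.

\bibitem{SB} S.~N.~Socoll, A.~D.~Barbour, Local limit approximations for Markov
population processes, J. Appl. Probab. 46 (2009).

\bibitem{FW} M.~I.~Freidlin, A.~D.~Wentzell, Random Perturbations of Dynamical
Systems, 3rd ed., Springer, 2012.

\bibitem{BS} V.~S.~Borkar, R.~Sundaresan, Asymptotics of the invariant measure in
mean field models with jumps, Stochastic Systems 2 (2012).

\bibitem{SW} A.~Shwartz, A.~Weiss, Induced rare events: analysis via large
deviations and time reversal, Adv. Appl. Probab. 25 (1993).

\bibitem{DD} M.~V.~Day, T.~A.~Darden, Some regularity results on the
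Ventcel--Freidlin quasi-potential function, Appl. Math. Optim. 13 (1985).

\bibitem{PRS} R.~I.~A.~Patterson, D.~R.~M.~Renger, U.~Sharma, Variational
structures beyond gradient flows: a macroscopic fluctuation-theory perspective,
J. Stat. Phys. 191 (2024).

\bibitem{CD} G.~Choquet, J.~Deny, Sur l'\'equation de convolution $\mu=\mu*\sigma$,
C. R. Acad. Sci. Paris 250 (1960).

\bibitem{BCLS} D.~Bakry, T.~Coulhon, M.~Ledoux, L.~Saloff-Coste, Sobolev
inequalities in disguise, Indiana Univ. Math. J. 44 (1995).

\bibitem{G} L.~Gross, Logarithmic Sobolev inequalities, Amer. J. Math. 97 (1975).

\bibitem{EK} S.~N.~Ethier, T.~G.~Kurtz, Markov Processes: Characterization and
Convergence, Wiley, 1986.

\end{thebibliography}

\appendix
\section{Published results used in the proofs}

\begin{enumerate}
\item[(T1)] \textbf{Choquet--Deny theorem}~\cite{CD}. Suppose that the $l_b$
generate $\Lambda$ and that $\lambda_b>0$. A bounded function $u$ on $\Lambda$ with
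$\sum_b\lambda_b(u(z+l_b)-u(z))=0$ for all $z$ is constant.

\item[(T2)] \textbf{Moser's inequality on a lattice} (see~\cite{BCLS}). Let $h$ be
finitely supported on a lattice of rank $k$ generated by the $l_a$, with
$\sum h^2=1$. Then $\sum|h|^{2+4/k}\le C\sum_{X,a}(h^a-h)^2$. By Jensen's
inequality,
\[
 \sum_Xh^2\log h^2\le\frac k2\log\Big(C\sum_{X,a}(h^a-h)^2\Big).
\]

\item[(T3)] \textbf{Gaussian inequalities}~\cite{G}. For $\gamma=N(0,\Sigma)$ and
$u\in L^2(\gamma)\cap H^1_{\rm loc}$, both $\Var_\gamma(u)$ and
$\frac12\Ent_\gamma(u^2)$ are at most $\int\nabla u\cdot\Sigma\nabla u\,d\gamma$.

\item[(T4)] \textbf{Entropy decay}~\cite[Theorem~3.6]{DSC}. Consider a finite
irreducible CTMC, reversible or not, with Log-Sobolev constant $\alpha$. The
relative entropy of its law at time $t$ with respect to $\pi$ is at most
$e^{-2\alpha t}$ times the initial relative entropy.

\item[(T5)] \textbf{Kurtz's theorem}~\cite[Chapter~11]{EK}. If the rates are
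Lipschitz and $X_n(0)/n\to x(0)$, then $X_n/n$ converges in probability to the
solution of (\ref{eq:ode}), uniformly on bounded time intervals.
\end{enumerate}

\end{document}
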